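# How Bad Can a Local Minimum of Covariance Matching Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The domain adaptation model DACoM of Li and Zhang minimizes $f(P)=\|P^TAP\|_F^2+\mathrm{tr}(P^TBP)$ over matrices with $d$ orthonormal columns. Its existing theory gives local optimality under a large eigenvalue gap. For positive semidefinite $B$, and with no gap assumption, we determine how poor a local minimizer can be in comparison with the optimal value $\varepsilon$ of the same model in a latent dimension $D\ge d$. When $A$ and $B$ have norm at most one, the best bound of the form $f(P)=O(\varepsilon^\theta)$ has $\theta=0$ for $D=d$, $\theta=1/2$ for $d<D\le 2d-2$, $\theta=2/3$ for $D=2d-1>d$, and $\theta=1$ for $D\ge 2d$. The worst ratio $f(P)/\varepsilon$ is infinite for $D<2d$ and is exactly $d/(D-d)$ for $D\ge2d$. The lower bounds come from explicit strict local minimizers that satisfy the KKT condition of the model, and they persist for matrices generated by multiclass datasets. For $d\ge3$, the eigen-updating algorithm, run from its prescribed start, converges on open sets of instances to a point that is worse than the optimum in dimension $2d-3$ by an arbitrarily large factor.

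**Index Terms**—Covariance matching, domain adaptation, spurious local minima, nonlinear eigenvalue problem, lower bounds

## 1 Introduction

Covariance matching transfers information between two domains by projecting both into a latent space where their second moments agree. In the DACoM model of Li and Zhang [1], the two projections are stacked into one matrix $P$, which solves

$$\min_{P\in\mathbb R^{p\times d},\;P^TP=I_d}\ f(P)=\|P^TAP\|_F^2+\mathrm{tr}(P^TBP). \tag{1}$$

Here $A=\mathrm{diag}(C_s,-C_t)$ holds the source and target covariances, and $B$ collects the graph and label terms. Li and Zhang solve (1) through a nonlinear eigenvalue equation. They prove that a solution of this equation is a local minimizer if its eigenvalue gap is at least $2\|A\|_2^2$, and they observe that their algorithm appears insensitive to its starting point.

We ask what local optimality implies about the objective value. It gives no bound in terms of the optimum of (1) itself. However, the user chooses $d$, and may choose it below the dimension that the two domains really share. Suppose that some embedding of dimension $D\ge d$ has small cost $\varepsilon$. Must every local minimizer in dimension $d$ have small cost too?

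For $B\succeq0$ we answer this question for every pair $(d,D)$.

1. If $D\ge2d$, every local minimizer costs at most $\frac{d}{D-d}\varepsilon$, and the constant is optimal. If $D<2d$, no constant works.
2. One spare dimension already gives a bound of order $\|A\|_2\sqrt\varepsilon+\varepsilon$. The square root is optimal up to $D=2d-2$. At $D=2d-1$, for $d\ge2$, the optimal exponent is $2/3$.
3. With one spare dimension, the squared covariance mismatch of every local minimizer is $O(\varepsilon)$, and the barriers around local minimizers vanish as $\varepsilon\to0$.
4. The lower bounds hold for strict local minimizers that satisfy the KKT condition of [1], on multiclass data. For $d\ge3$ and $D\le2d-3$, bad local minimizers can also be the output of the algorithm of [1].

Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Sections 4 and 5 give the upper and lower bounds. Section 6 treats the algorithm and the construction of datasets, and Section 7 concludes. Proofs are collected in Appendix A.

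## 2 Related Work

Three lines of work are close to ours: gap conditions, landscape analysis, and comparisons between problems of different sizes.

Ayral et al. [2] study a Grassmann problem from quantum embedding whose quadratic term has the opposite sign to that of (1). They obtain a global minimizer from a convex relaxation when a spectral gap is present, and they note that nonglobal local minima occur. Lai, Lim and Ye [3] show that general quadratic optimization on the Grassmannian is NP-hard. Tang et al. [4] prove that a semidefinite relaxation is exact when the gap of the linear term dominates the quadratic term. Like [1, Theorem 4.1], these guarantees need a gap. Eigen-updating is a self-consistent field iteration, and we use the standard linearization of such iterations [5], [6].

For low-rank factorizations, enlarging the search dimension can remove spurious local minima. Rank thresholds are known for semidefinite programs [7], [8], for matrix recovery [9], and recently for the squared stress [10], [11]. Mei et al. [12] bound the values of local optima below the threshold. From this literature we borrow the idea of testing the Hessian on directions built from a competing solution. In (1) the slack runs the other way, since a smaller $d$ makes matching easier.

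Measuring a solution against the optimum of a more demanding problem goes back at least to Sleator and Tarjan [13]. The idea has been used for local search in facility location [14] and for fair PCA [15]. We know of no earlier bound of this kind for (1).

## 3 The Worst Local Minimizer

### 3.1 Problem Statement

Throughout, $A$ and $B$ are real symmetric $p\times p$ matrices, $a=\|A\|_2$, and $B\succeq0$. As noted in [1], the last condition can be arranged by adding a multiple of $I$ to $B$, which changes no minimizer. Our upper bounds hold for every such shift. The matrix $A$ is described as positive semidefinite in [1], but it is indefinite whenever both covariances are nonzero. We assume nothing about its sign.

The formula for $f$ makes sense for any number of columns. For $1\le j\le p$, let

$$f_j^*=\min\{f(V):V\in\mathbb R^{p\times j},\ V^TV=I_j\}.$$

Deleting a column cannot increase $f$, so $f_j^*$ is nondecreasing in $j$. We always assume $1\le d\le D\le p$. We write $G[Y]=\mathrm{tr}(Y^TGY)$ for a matrix or vector $Y$, and $|\cdot|$ for the Euclidean norm.

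### 3.2 Optimality Conditions

For a feasible $P$, set

$$S=P^TAP,\qquad N=B+2APP^TA,\qquad \Lambda=P^TNP=P^TBP+2S^2 .$$

Thus $N=2M(P)$ in the notation of [1]. Let $\lambda$ be the largest eigenvalue of $\Lambda$. Then

$$\Lambda\succeq2S^2,\qquad f(P)\le\mathrm{tr}\,\Lambda\le d\lambda. \tag{2}$$

Let $Y\in\mathbb R^{p\times d}$ satisfy $P^TY=0$. Expanding along the curve $(P+\tau Y)(I+\tau^2Y^TY)^{-1/2}$ gives $f(P)+2\tau\langle NP,Y\rangle+\tau^2H(Y)+O(\tau^3)$, where $K=P^TAY$ and

$$H(Y)=\|K+K^T\|_F^2+B[Y]+2\langle Y^TAY,S\rangle-\langle Y^TY,\Lambda\rangle. \tag{3}$$

Hence $P$ is stationary if and only if $NP=P\Lambda$. We distinguish three kinds of stationary point.

- A *second-order point* has $H(Y)\ge0$ for all such $Y$. Every local minimizer is one.
- A *KKT point* has $N[y]\ge\lambda|y|^2$ whenever $P^Ty=0$. This is condition (7) of [1], which asks that $P$ belong to the $d$ smallest eigenvalues of $N$.
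- A *strict KKT minimizer* has both inequalities strict for nonzero $Y$ and $y$. It is a strict local minimizer up to rotations of the latent space, and its eigenvalue gap is positive.

### 3.3 Main Result

**Definition 3.1.** *Let $\theta(d,D)$ be the supremum of those $\theta\ge0$ for which some constant $\kappa=\kappa(d,D,\theta)$ satisfies*

$$f(P)\le\kappa\,(f_D^*)^\theta$$

*for all $p$, all $\|A\|_2\le1$ and $0\preceq B\preceq I$, and all local minimizers $P$ of (1). Here $0^0=1$.*

**Theorem 3.1.** *The exponent $\theta(d,D)$, and the supremum of $f(P)/f_D^*$ over the same instances and local minimizers, are as in Table 1. Both are unchanged if $P$ is restricted to strict KKT minimizers.*

TABLE 1
Worst-Case Quality of a Local Minimizer in Dimension $d$

| Comparison dimension | $\theta(d,D)$ | $\sup f(P)/f_D^*$ |
|---|---|---|
| $D=d$ | $0$ | $\infty$ |
| $d<D\le2d-2$ | $1/2$ | $\infty$ |
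| $D=2d-1$, $d\ge2$ | $2/3$ | $\infty$ |
| $D\ge2d$ | $1$ | $d/(D-d)$ |

Ratios of the form $0/0$ are omitted from the supremum. The theorem follows from the results of the next two sections.

## 4 Optimality Without a Gap

### 4.1 Twice the Dimension

At a local minimizer, at most $d$ directions separate local from global optimality.

**Theorem 4.1.** *Let $P$ be a second-order point, and let $\mathcal H$ be the orthogonal complement of the range of $(I-PP^T)AP$. Then $f(P)\le f(V)$ for every feasible $V$ whose columns lie in $\mathcal H$.*

The space $\mathcal H$ has codimension at most $d$, so it contains half of any $2d$-dimensional embedding. This leads to a linear bound.

**Theorem 4.2.** *If $D\ge2d$ and $P$ is a second-order point or a KKT point, then*

$$f(P)\le\frac{d}{D-d}\,f_D^*.$$

Both theorems are proved in Appendix A.1.

### 4.2 Fewer Spare Dimensions

For $D<2d$, the intersection with $\mathcal H$ may be too small to contain a feasible point. A single well-chosen vector of the competing subspace still gives a bound.

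**Theorem 4.3.** *Let $D>d$ and $\rho=f_D^*/(D-d)$.*

*(a) Every second-order point satisfies $\|P^TAP\|_2\le\frac43\sqrt\rho$.*

*(b) Every second-order point and every KKT point satisfies $f(P)\le d\,(11a\sqrt\rho+8\rho)$.*

The proof is in Appendix A.2. In particular, if $f_{d+1}^*=0$, then every local minimizer of (1) is global. Part (a) shows that a small covariance mismatch is no evidence of a good solution, because the worst local minimizers have one too.

One dimension below $2d$, a test direction that moves two columns at once improves the exponent.

**Theorem 4.4.** *There is an absolute constant $\kappa_0$ such that, for $d\ge2$ and $\varepsilon=f_{2d-1}^*$, every second-order point satisfies*

$$f(P)\le\kappa_0\,d\,\max\{\varepsilon,\ (a\varepsilon)^{2/3}\}.$$

The proof is in Appendix A.3. Theorem 4.3 also limits the depth of the local minima, as we show in Appendix A.4.

**Corollary 4.1.** *Let $d<p$. From every feasible $P$ there is a continuous feasible path to a point of cost at most $f_{d+1}^*$, along which $\sqrt f\le\sqrt{f(P)}+2\sqrt{f_{d+1}^*}$.*

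## 5 Lower Bounds

We specify $A$ and $B$ by their quadratic forms. In all examples, $0<t\le1$.

*Example 1.* Let $d\ge2$ and $v=(u,x,y,z)$, with $u,y,z\in\mathbb R^{d-1}$ and $x\in\mathbb R$. Set

$$A[v]=2(u-z/t)^Ty,\qquad B[v]=x^2+t^2|y|^2+2|z|^2 .$$

The columns of $P$ are the coordinate axes of $u$ and $x$. The expensive column $x$ would be cheaper in a direction $y$, but moving there creates a mismatch with the columns $u$. A small tilt of these columns towards $z$ removes the conflict, and the Hessian does not detect the gain.

*Example 2.* Add a scalar coordinate $w$, keep the same $P$, and set

$$A[v]=2xw+\frac4t(u-z/t)^Ty,\qquad B[v]=x^2+t^2(w^2+|y|^2)+2|z|^2 .$$

*Example 3.* Let $d\ge1$, $D\ge d$ and $v=(x,w,z)$, with $x,w\in\mathbb R^d$ and $z\in\mathbb R^{D-d}$. With $s_j=16^{-j}t$, set

$$A[v]=\sum_{j=1}^d(x_j-2w_j)\big(s_jx_j+2(s_j+s_j^{-1})w_j\big),\qquad B[v]=|x-2w|^2+(1+t^2)|z|^2 .$$

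The columns of $P$ are the axes of $x$.

**Theorem 5.1.** *In each example $P$ is a strict KKT minimizer. Moreover:*

*(a) In Example 1, $f(P)=1$, $f_{2d-2}^*\le3dt^2$ and $a\le2/t$.*

*(b) In Example 2, $f(P)=1$, $f_{2d-1}^*\le3dt^2$ and $a\le3/t^2$.*

*(c) In Example 3, $f(P)\ge d$ and $f_D^*\le(D-d)(1+t^2)$.*

The proof is in Appendix A.5.

*Proof of Theorem 3.1.* Under the normalization of Definition 3.1 we have $f(P)\le2d$ and $f_D^*\le2D$. Theorems 4.2–4.4 therefore give the listed exponents and the bound $d/(D-d)$.

For sharpness, note that replacing $(A,B)$ by $(A/r,B/r^2)$ divides $f$ by $r^2$.

- Example 1 with $r=2/t$ has $f(P)=t^2/4$ and $f_D^*\le3dt^4/4$ for $D\le2d-2$. Hence $\theta\le1/2$.
- Example 2 with $r=3/t^2$ has $f(P)=t^4/9$ and $f_D^*\le dt^6/3$ for $D\le2d-1$. Hence $\theta\le2/3$, and the ratio is unbounded.
- Example 3 with $D=d$ has $f(P)>0=f_d^*$. This gives the first row.
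- Example 3 with $D\ge2d$ gives the ratio $d/(D-d)$ as $t\to0$. Fixing $t$ and letting $r\to\infty$ gives $\theta\le1$. ∎

The exponent $2/3$ needs the second-order condition. If $4/t$ is replaced by $2$ in Example 2, the calculation in Appendix A.5 shows that $P$ remains a KKT point, while $a\le2/t$. For KKT points, the exponent at $D=2d-1$ is therefore only $1/2$.

## 6 Algorithm and Datasets

### 6.1 Eigen-Updating

The algorithm of [1] takes $P_0$ to be the eigenvectors for the $d$ smallest eigenvalues of $B$. It then takes $P_{k+1}$ to be the corresponding eigenvectors of $B+2AP_kP_k^TA$. If the subspaces converge, the limit $P$ minimizes $N[\cdot]$ over feasible matrices by continuity. The limit is thus a KKT point, and Theorems 4.2 and 4.3(b) apply to it. The prescribed start does not protect against the local minima of Section 5.

**Theorem 6.1.** *Let $d\ge3$ and $0<t\le1$. There is a nonempty open set of pairs $(A,B)$, with $A$ indefinite, $a\le4/t$ and $0\prec B\preceq5I$, on which eigen-updating from $P_0$ converges to a strict KKT minimizer $P$ with*

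$$f(P)\ge\tfrac12,\qquad f_{2d-3}^*\le6dt^2 .$$

The proof is in Appendix A.6. For $d\le D\le2d-3$, the output satisfies both

$$f(P)\ge \frac{f_D^*}{12dt^2}\qquad\text{and}\qquad f(P)\ge\frac{a\sqrt{f_D^*}}{20\sqrt d}.$$

So the square root in Theorem 4.3(b) is also necessary for the algorithm when $d<D\le2d-3$.

### 6.2 Synthetic Datasets

In [1], the matrix $B$ comes from data. Let $X_s,X_t$ be the centered sample matrices, and let $Z_s=P_s^TX_s$ and $Z_t=P_t^TX_t$, where $P_s,P_t$ are the two blocks of $P$. Then

$$B[P]=\alpha\Big(\frac{\mathrm{tr}(Z_s\tilde L_sZ_s^T)}{n_s^2}+\frac{\mathrm{tr}(Z_t\tilde L_tZ_t^T)}{n_t^2}\Big)+\beta g^{(w)}-\gamma g^{(b)}. \tag{4}$$

The matrices $\tilde L_s,\tilde L_t$ are normalized graph Laplacians. The term $g^{(w)}$ sums $|z_i^s-z_j^t|^2/(n_sn_t')$ over pairs of a source sample and one of the $n_t'$ labelled target samples with equal labels. The term $g^{(b)}$ is the same sum over unequal labels.

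**Theorem 6.2.** *Let $A$ be nonsingular and indefinite, and let $B\succeq0$. After an orthogonal change of coordinates, $A=\mathrm{diag}(C_s,-C_t)$ and $B$ satisfies (4) for some dataset and some $\alpha,\beta,\gamma>0$. The dataset uses nearest-neighbor graphs, $p_t+1$ classes, where $p_t$ is the target dimension, and one labelled target sample per class.*

The proof is in Appendix A.7. In every example $A$ is indefinite, and an arbitrarily small perturbation makes it nonsingular. A strict KKT minimizer survives such a perturbation, by the implicit function theorem on the Grassmannian. The values $f(P)$ and $f_D^*$ vary continuously. Hence Table 1 is unchanged if only instances generated by multiclass data are allowed, and Theorem 6.1 applies to such instances as well.

## 7 Conclusion

We have determined the worst-case value of a local minimizer of DACoM relative to the optimum in every dimension $D\ge d$, for $B\succeq0$. If the domains share a latent space of zero cost, one spare dimension removes all spurious local minima. If the cost is only small, a bound proportional to it holds exactly when $d$ is at most half the shared dimension. These results concern the training objective and do not bound classification error. Our datasets use a number of classes that grows with $d$, and we do not know whether two classes suffice.

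## Appendix A: Proofs

We repeatedly use the following averaging argument.

**Lemma A.1.** *Let $Q$ have orthonormal columns. For $1\le j\le r$, every $r$-dimensional subspace of its range contains $j$ orthonormal columns $V$ with $f(V)\le\frac jrf(Q)$.*

*Proof.* Choose an orthonormal basis $U=[v_1,\dots,v_r]$ of the subspace with $U^TAU$ diagonal. Then $\sum_if(v_i)=f(U)\le f(Q)$. Keep the $j$ cheapest vectors. ∎

In Appendices A.1–A.3, $Q$ denotes a minimizer in dimension $D$.

### A.1 Proofs of Theorems 4.1 and 4.2

Let $V=PC+Y$ have columns in $\mathcal H$, with $P^TY=0$. Then $P^TAY=0$. Stationarity reads $BP+2APS=P\Lambda$, so $P^TBY=0$ too.

Rotate the columns of $P$ and of $V$ by the singular vectors of $C$. We may then assume that $C$ is diagonal. Put $\Sigma=(I-C^2)^{1/2}$, so that $Y^TY=\Sigma^2$, and put

$$T=CSC+\Sigma S\Sigma .$$

The directions $YC$ and $Y\Sigma$ both have $K=0$. Adding $H(YC)\ge0$ and $H(Y\Sigma)\ge0$ gives

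$$B[Y]+2\langle Y^TAY,T\rangle\ge\mathrm{tr}(\Sigma^2\Lambda).$$

Now apply $\|X\|_F^2\ge2\langle X,T\rangle-\|T\|_F^2$ to $X=V^TAV=CSC+Y^TAY$. We obtain

$$\begin{aligned}
f(V)&\ge2\langle CSC,T\rangle-\|T\|_F^2+\mathrm{tr}(C^2P^TBP)+\mathrm{tr}(\Sigma^2\Lambda)\\
&=\|CSC\|_F^2-\|\Sigma S\Sigma\|_F^2+2\,\mathrm{tr}(\Sigma^2S^2)+B[P].
\end{aligned}$$

Since $C^2=I-\Sigma^2$, we have $\|CSC\|_F^2=\|S\|_F^2-2\,\mathrm{tr}(\Sigma^2S^2)+\|\Sigma S\Sigma\|_F^2$. The last line therefore equals $f(P)$. This proves Theorem 4.1.

For Theorem 4.2, first let $P$ be a second-order point. The range of $Q$ meets $\mathcal H$ in dimension at least $D-d\ge d$. Lemma A.1 and Theorem 4.1 give the claim.

If $P$ is a KKT point, apply Lemma A.1 to the intersection of the range of $Q$ with $\ker(P^TA)$. Since $P$ minimizes $N[\cdot]$ over feasible matrices, the resulting $V$ satisfies

$$f(P)\le N[P]\le N[V]=B[V]\le f(V)\le\frac{d}{D-d}f_D^*.\qquad∎$$

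### A.2 Proof of Theorem 4.3

For any real $\tau$, the equation $P^T(A-\tau I)q=0$ imposes $d$ linear conditions. By Lemma A.1 it has a unit solution $q$ with

$$A[q]^2+B[q]\le\rho. \tag{5}$$

Write $q=Pc+y$ with $P^Ty=0$. Then $P^TAq=\tau c$ and $k:=P^TAy=(\tau I-S)c$. Stationarity gives $N[q]=\Lambda[c]+N[y]$. Hence

$$B[q]=\Lambda[c]+N[y]-2\tau^2|c|^2,\qquad A[q]=2\tau|c|^2-S[c]+A[y]. \tag{6}$$

Also, for any $y$ with $P^Ty=0$ and any unit $u\in\mathbb R^d$, formula (3) gives

$$H(yu^T)=N[y]+2(u^TP^TAy)^2+2S[u]\,A[y]-\Lambda[u]\,|y|^2. \tag{7}$$

*(a)* Let $Su=su$ with $|u|=1$, and take $\tau=s$. Then $u^Tk=0$, so (7) and (2) give $N[y]+2sA[y]\ge2s^2|y|^2$. By (6) and (2),

$$B[q]+2sA[q]\ge2c^T(S^2-sS+s^2I)c+2s^2|y|^2\ge\tfrac32s^2 .$$

Put $\xi=|A[q]|\le\sqrt\rho$. By (5), $\frac32s^2\le\rho-\xi^2+2|s|\xi$. If $|s|>\sqrt\rho$, the right side increases with $\xi$ on $[0,\sqrt\rho]$, so it is at most $2|s|\sqrt\rho$. In either case $|s|\le\frac43\sqrt\rho$.

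*(b)* We first show that if $P$ is stationary and $N[y]\ge\nu|y|^2$ whenever $P^Ty=0$, then

$$\nu\le4a\sqrt\rho+4\rho. \tag{8}$$

We may assume $\nu>0$. Choose $\tau>0$ with $\nu=4a\tau+4\tau^2$. By (6) and (2),

$$B[q]+4\tau A[q]\ge2|(S-\tau I)c|^2+4\tau^2|c|^2+(\nu-4a\tau)|y|^2\ge4\tau^2 .$$

With $\xi=|A[q]|$, inequality (5) gives $(2\tau-\xi)^2\le\rho$. Thus $\tau\le\sqrt\rho$, which proves (8).

At a KKT point, (8) applies with $\nu=\lambda$. At a second-order point, take $u$ in (7) to be a top eigenvector of $\Lambda$. Since $2|P^TAy|^2\le N[y]$, we get

$$2N[y]\ge(\lambda-2a\|S\|_2)|y|^2 .$$

By (8) and part (a), $\lambda\le(8+\frac83)a\sqrt\rho+8\rho$. In both cases (2) completes the proof. ∎

### A.3 Proof of Theorem 4.4

Let $D=2d-1$. We may assume $\lambda>0$, and we rescale $(A,B)$ to $(A/\sqrt\lambda,B/\lambda)$ so that $\lambda=1$. Let $u$ be a unit vector with $\Lambda u=u$, and put $t=\sqrt\varepsilon$. By the definition of $\varepsilon$ and Theorem 4.3(a),

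$$\|Q^TAQ\|_2\le t,\qquad\|B^{1/2}Q\|_2\le t,\qquad\|S\|_2\le\tfrac43t .$$

The symbol $\lesssim$ hides absolute constants. We show that $1\lesssim at^2$ whenever $t$ is at most an absolute constant $t_0>0$. In the original scale this says that $\varepsilon>t_0^2\lambda$ or $\lambda^{3/2}\lesssim a\varepsilon$, and the theorem then follows from (2).

*Step 1: a test inequality.* Let $E=Q^TAP\in\mathbb R^{D\times d}$. For $Z\in\mathbb R^{D\times d}$, write $QZ=PC+Y$ with $P^TY=0$, and put $F=E^TZ$. Then $K=F-SC$ and $\|C\|_F\le\|Z\|_F$. From $N[QZ]=\Lambda[C]+N[Y]$ and direct expansion,

$$\begin{aligned}
B[Y]+\Lambda[C]&=B[QZ]+4\langle F,SC\rangle-2\|SC\|_F^2,\\
Y^TAY&=Z^TQ^TAQZ-C^TF-F^TC+C^TSC .
\end{aligned}$$

Insert these identities into $H(Y)\ge0$, and use $\Lambda\succeq uu^T$. This gives

$$|Yu|^2+|C^Tu|^2\lesssim\|F+F^T\|_F^2+t^2\|Z\|_F^2+t\|F\|_F\|C\|_F. \tag{9}$$

*Step 2: the kernel of $E^T$.* Let $\mathcal V=\{Pv:v\perp u\}$, a space of dimension $d-1$. For $Z=zu^T$, the left side of (9) is $\mathrm{dist}(Qz,\mathcal V)^2$. Hence, for an absolute constant $\kappa_1$,

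$$\mathrm{dist}(Qz,\mathcal V)\le\kappa_1\big(|E^Tz|+t|z|\big). \tag{10}$$

Set $t_0=1/(4\kappa_1)$ and assume $t\le t_0$. On any subspace where $|E^Tz|\le t_0|z|$, inequality (10) shows that projecting $Qz$ onto $\mathcal V$ is injective. Such a subspace has dimension at most $d-1$.

The kernel of $E^T$ has dimension at least $D-d=d-1$, so its dimension is exactly $d-1$. Moreover, all $d$ singular values of $E$ exceed $t_0$. Otherwise, adjoining a left singular vector to the kernel would give such a subspace of dimension $d$. In particular, $a>t_0$.

Let $\mathcal R=Q\ker E^T$, and let $\Pi$ denote orthogonal projection. By (10), $\|(I-\Pi_{\mathcal V})\Pi_{\mathcal R}\|_2\le\kappa_1t$. The two spaces have equal dimension, so also

$$\|(I-\Pi_{\mathcal R})\Pi_{\mathcal V}\|_2\le\kappa_1t. \tag{11}$$

Fix a unit vector $v\perp u$. By (11), $Pv$ is within $\kappa_1t$ of a vector of norm at most one in the range of $Q$. Thus

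$$|Ev|\le t+\kappa_1at\lesssim at. \tag{12}$$

*Step 3: the range of $E$.* Let $z$ lie in the range of $E$, and put $e=E^Tz$ and $c=P^TQz$. Then $|z|\lesssim|e|$. Since $Qz\perp\mathcal R$, inequality (11) gives $|\Pi_{\mathcal V}Qz|\le\kappa_1t|z|$. The remaining component of $c$ is

$$u^Tc=(Pu)^TNQz=(Pu)^TBQz+2u^TSe .$$

Because $B[Pu]\le1$, its absolute value is at most $t|z|+\frac83t|e|$. Therefore $|c|\lesssim t|e|$.

*Step 4: a skew direction.* Take $F=vu^T-uv^T$ and $Z=E(E^TE)^{-1}F$. Step 3, applied to each column, gives $\|Z\|_F\lesssim1$ and $\|C\|_F\lesssim t$. Since $F+F^T=0$, inequality (9) gives $|Yu|\lesssim t$. Hence $|Zu|\le|Yu|+|Cu|\lesssim t$. By (12),

$$1=v^TFu=(Ev)^TZu\lesssim at^2 .\qquad∎$$

### A.4 Proof of Corollary 4.1

Let $Q$ attain $f_{d+1}^*$, and let $\Pi=QQ^T$. Define $\tilde f$ by the matrices $\tilde A=A-\Pi A\Pi$ and $\tilde B=(I-\Pi)B(I-\Pi)$. Then $\tilde f(Q)=0$. By Theorem 4.3(b), every local minimizer of $\tilde f$ in dimension $d$ has value zero.

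The number $\sqrt{f(V)}$ is the Euclidean norm of the pair $(V^TAV,B^{1/2}V)$. Subtracting $(V^T\Pi A\Pi V,B^{1/2}\Pi V)$ gives a pair of norm $\sqrt{\tilde f(V)}$. The subtracted pair has norm at most $\sqrt{f(Q)}$, so

$$\Big|\sqrt{f(V)}-\sqrt{\tilde f(V)}\Big|\le\sqrt{f_{d+1}^*}. \tag{13}$$

The set of feasible $V$ with $\tilde f(V)\le\tilde f(P)$ is compact and semialgebraic. A semialgebraic set has finitely many connected components, and each is path connected [16, Ch. 2]. The component containing $P$ is therefore compact and at positive distance from the others. A minimizer of $\tilde f$ on it is a local minimizer on the whole feasible set, so its value is zero. Join $P$ to this point within the component, and apply (13). ∎

### A.5 Proof of Theorem 5.1

Let $Y_j$ be the $j$th column of $Y$. A superscript $j$ marks its coordinates.

*Examples 1 and 2.* Here $S=0$ and $BP=P\Lambda$ with $\Lambda=\mathrm{diag}(0,\dots,0,1)$. Thus $P$ is stationary and $f(P)=\lambda=1$. The matrix $N$ is diagonal, with entries at least $2$ on the coordinates $w,y,z$. So $P$ is a KKT point with positive gap. Formula (3) becomes

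$$H(Y)=\|K+K^T\|_F^2+B[Y]-|Y_d|^2 ,$$

and $B$ is positive definite on the orthogonal complement of $P$.

In Example 1, $K_{id}=y_i^d$ and $K_{di}=0$ for $i<d$. Hence $\|K+K^T\|_F^2\ge2|y^d|^2$, and

$$H(Y)\ge|Y_d|^2+\sum_{j<d}B[Y_j].$$

In Example 2, $K_{dd}=w^d$ and $\xi_i:=K_{id}+K_{di}=\frac2ty_i^d+w^i$ for $i<d$. Since $y_i^d=\frac t2(\xi_i-w^i)$,

$$\tfrac32(y_i^d)^2\le2\xi_i^2+\tfrac34t^2(w^i)^2 .$$

Together with $\|K+K^T\|_F^2\ge4(w^d)^2+2\sum_i\xi_i^2$, this gives

$$H(Y)\ge\tfrac12|Y_d|^2+\tfrac14\sum_{j<d}B[Y_j].$$

In both cases $H$ is positive definite.

The form $A$ vanishes on the subspace $\{x=0,\ z=tu\}$. Its dimension is $2d-2$ in Example 1 and $2d-1$ in Example 2. The trace of $B$ on it is at most $dt^2+2(d-1)t^2/(1+t^2)\le3dt^2$. The norms of $A$ are $\sqrt{1+t^{-2}}$ and $\frac2t\sqrt{1+t^{-2}}$, respectively. This proves (a) and (b).

*Example 3.* On the plane $(x_j,w_j)$, the matrices $A$ and $B$ are

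$$\begin{bmatrix}s_j&s_j^{-1}\\s_j^{-1}&-4(s_j+s_j^{-1})\end{bmatrix},\qquad\begin{bmatrix}1&-2\\-2&4\end{bmatrix}.$$

Thus $S=\mathrm{diag}(s_j)$ and $BP+2APS=P\Lambda$ with $\Lambda=\mathrm{diag}(1+2s_j^2)$. The other eigenvalues of $N$ are $4+2s_j^{-2}$ and $1+t^2$, and all of them exceed $\lambda$.

The $z$-coordinates contribute the positive definite form $\sum_j(t^2-2s_j^2)|z^j|^2$ to $H$. We have $K_{ij}=w_i^j/s_i$, and the $w$-coordinates contribute

$$\|K+K^T\|_F^2+\sum_{i,j}\Big(3-8s_is_j-2s_j^2-\frac{8s_j}{s_i}\Big)(w_i^j)^2\ \ge\ \|K+K^T\|_F^2+\sum_{i,j}(2s_i^2-8s_is_j)K_{ij}^2 .$$

The diagonal terms on the right are $(4-6s_i^2)K_{ii}^2$. For $i<j$, put $\xi=K_{ij}+K_{ji}$. Since $s_j\le s_i/16$ and $K_{ji}^2\le2\xi^2+2K_{ij}^2$, this pair contributes at least

$$2\xi^2+\tfrac32s_i^2K_{ij}^2-\tfrac12s_i^2K_{ji}^2\ \ge\ (2-s_i^2)\xi^2+\tfrac12s_i^2K_{ij}^2 .$$

So $H$ is positive definite.

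Finally, $f(P)=\sum_j(1+s_j^2)\ge d$. On the $D$-dimensional subspace $\{x=2w\}$, the form $A$ vanishes and $B$ has trace $(D-d)(1+t^2)$. ∎

### A.6 Proof of Theorem 6.1

Use coordinates $u,y\in\mathbb R^{d-1}$, $x\in\mathbb R$ and $z_2,\dots,z_{d-1}$. Set

$$A[v]=2u_1y_1+4\sum_{i\ge2}(u_i-z_i/t)y_i,\qquad B[v]=x^2+\frac{t^2}2y_1^2+\sum_{i\ge2}(t^2y_i^2+4z_i^2).$$

Then $a\le3/t$. The form $A$ vanishes on the subspace where $x=y_1=0$ and $z_i=tu_i$ for $i\ge2$. This subspace has dimension $2d-3$ and cost at most $5dt^2$.

The start $P_0$ spans the axes of $u$ and $y_1$. The matrices in the next two steps are diagonal, with the following entries, where $i\ge2$.

| | $u_i$ | $x$ | $u_1$ | $y_1$ | $z_i$ | $y_i$ |
|---|---|---|---|---|---|---|
| $B+2AP_0P_0^TA$ | $0$ | $1$ | $2$ | $2+t^2/2$ | $4$ | $8+t^2$ |
| $B+2AP_1P_1^TA$ | $0$ | $1$ | $0$ | $2+t^2/2$ | $4$ | $8+t^2$ |

Hence $P=P_1$ spans the axes of $u$ and $x$, and it is a fixed point. It has $S=0$ and $f(P)=1$. All three eigenproblems have a positive gap after the $d$th eigenvalue.

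Near $P$ the update is a smooth map on the Grassmannian. Differentiating the invariant subspace equation shows that its derivative at $P$ is $-\Omega^{-1}\Gamma$, where

$$\Omega(Y)=NY-Y\Lambda,\qquad\Gamma(Y)=2APK^T .$$

These operators are self-adjoint on $\{Y:P^TY=0\}$. Ordering the columns of $P$ so that $x$ is last, we have

$$\langle Y,(\Omega\pm\Gamma)Y\rangle=\|K\pm K^T\|_F^2+B[Y]-|Y_d|^2 .$$

The last row of $K$ is zero, so $\|K\pm K^T\|_F^2\ge2|y^d|^2$. As in Example 1, both forms are positive definite. The plus sign gives $H$, so $P$ is a strict KKT minimizer. The two signs together show that the derivative is a strict contraction in the norm defined by $\Omega$.

The update depends smoothly on $(A,B)$. For all nearby pairs it is therefore a contraction of a fixed neighborhood of $P$, and its fixed point is a strict KKT minimizer close to $P$. The gaps make $P_0$ and $P_1$ continuous in $(A,B)$, so $P_1$ lies in this neighborhood. All sufficiently close pairs with $B\succ0$ thus satisfy the theorem, and they form a nonempty open set. ∎

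### A.7 Proof of Theorem 6.2

Diagonalizing $A$ gives $A=\mathrm{diag}(C_s,-C_t)$ with $C_s,C_t\succ0$. Let $B_{ss},B_{st},B_{tt}$ be the corresponding blocks of $B$. Put $k=p_t+1$, $\ell=2p$ and $n=2k\ell$.

In each domain choose distinct points $\omega_{ij}$, for $i\le k$ and $j\le\ell$, with $\sum_j\omega_{ij}=0$ for each $i$ and with overall second moment $I$. In the target domain, require also that $\omega_{11},\dots,\omega_{k1}$ be affinely independent. Generic antipodal pairs, after whitening, have these properties.

Choose vectors $h_{ij}$ with $\sum h_{ij}h_{ij}^T=n^2B_{ss}/4$ in the source domain and $n^2B_{tt}/4$ in the target domain. With $C$ equal to $C_s$ or $C_t$, take the $n$ samples

$$x_{ij}^\pm=m_i+G^{1/2}\omega_{ij}\pm\alpha^{-1/2}h_{ij},\qquad G=C-\frac1k\sum_im_im_i^T-\frac1{\alpha k\ell}\sum_{i,j}h_{ij}h_{ij}^T ,$$

and assign $x_{ij}^\pm$ to class $i$. Set $\gamma=\alpha$ and $\beta=(k-1)\alpha$.

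In the target domain, put $m_i=0$ and label only the samples $\xi_i=x_{i1}^+$. These are affinely independent for large $\alpha$. In the source domain, let the $m_i$ be the unique solution of

$$\sum_im_i=0,\qquad\sum_im_i\xi_i^T=-\frac k\alpha B_{st}.$$

As $\alpha\to\infty$, we have $m_i\to0$ and $G\to C$. For large $\alpha$, the samples are therefore well defined and centered, with covariance exactly $C$. Moreover, $x_{ij}^+$ and $x_{ij}^-$ are each other's nearest neighbors.

Each graph is thus a perfect matching. The source graph term in (4) equals $\frac4{n^2}\sum|P_s^Th_{ij}|^2=B_{ss}[P_s]$, and the target term equals $B_{tt}[P_t]$.

In $\beta g^{(w)}-\gamma g^{(b)}$, the squared norms cancel because the classes are balanced and $\beta=(k-1)\gamma$. Since $\sum_im_i=0$, the cross terms sum to

$$-\frac{2(\beta+\gamma)}{k^2}\sum_i\langle P_s^Tm_i,P_t^T\xi_i\rangle=2\,\mathrm{tr}(P_s^TB_{st}P_t).$$

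The three contributions add up to $B[P]$. ∎
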